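# THE EXACT ORDER OF CONSERVATISM OF THE KOLMOGOROV LIMIT LAW FOR INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Rechtschaffen [13] obtained a Gaussian limit $Z$ for the empirical and empiric (quantile) processes of independent random variables with different distributions. His Theorem 1.5 compares $Z$ with the Brownian Bridge $W$:
$$G=P[\sup|Z|\le\alpha]-P[\sup|W|\le\alpha]\ge0 .$$
We determine how far this inequality can be improved. For each $\alpha>0$, the gap $G$ agrees with an explicit integral up to factors depending only on $\alpha$ (Theorems 1.1 and 1.2). The integral is a mean squared distance between the individual distributions and their average, in a weighted Sobolev norm of order $\frac14$. The distributions need not be smooth or close to one another.

Let $\delta(t)=t(1-t)-\operatorname{Var}Z(t)$ and $\delta=\max\delta(t)$. For fixed $\alpha>0$ and $0<t<1$ it follows that
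$$c_{\alpha,t}\,\delta(t)^{5/4}\le G\le C_\alpha\,\delta^{3/4},\qquad G\ge\exp\{-(\alpha^2/4+o(1))\,\delta^{-1/2}\}\quad(\delta\to0).$$
Sequences which alternate between two distributions show that both exponents, and the constant $\alpha^2/4$, are best possible. These results concern the limit law, not finite samples.

The inequality $G\ge0$ rests on Anderson's theorem [1]. Bretagnolle [4] gave a finite-sample comparison for convex functions of the statistic (see [15], Chapter 25), and Einmahl and He [8] estimate the reduced variance at a single quantile. None of these measures $G$. General Gaussian comparison on $p$ points, with variances bounded below, gives the upper bound $C\delta^{1/2}\log p$ [5]. I know of no earlier lower bound of the correct order.

**1. Theoretical preliminaries.** The following facts will be used.

(i) If $U$ is a Gaussian element of a separable Banach space and $A$ is closed and convex, then $P[U+y\in aA]$ is log-concave in $(y,a)$, $a>0$ [2]. Conditioning on $U\in A$ does not increase the variance of a linear functional [3].

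(ii) A probability measure with a log-concave density relative to the standard Gaussian satisfies $\operatorname{Var}g\le E|\nabla g|^2$ [3]. The standard Gaussian satisfies $E|g-Eg|\le2E|\nabla g|$ [12].

(iii) For nonnegative functions, the property $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ is preserved by products and by integrating out variables [10].

(iv) A $2\times2$ determinant of a composition of kernels is the integral, over ordered intermediate pairs, of the product of the one-step determinants (see [9]).

(v) A Brownian bridge from $x$ to $x'$, conditioned to be positive, is the modulus of a three-dimensional Brownian bridge between points of moduli $x$ and $x'$, one of them having a random direction ([14], Chapter XI). It is called a Bessel bridge.

The first lemma is a version for functions of the Poincaré inequality for convex influences of De, Nadimpalli and Servedio [6]. The use of the inradius together with isoperimetry follows them.

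LEMMA 1.1. *Let $f:R^l\to[0,1]$ be even and log-concave, let $\xi$ be standard Gaussian, and suppose $p=Ef(\xi)>0$. Then, with an absolute constant $C$,*
$$f(0)-p\le Cp^{-3}\mathscr I,\qquad \mathscr I=E(l-|\xi|^2)f(\xi).$$

PROOF. After convolution with a narrow Gaussian we may take $f=f(0)e^{-u}$ with $u$ smooth and convex. Integration by parts gives $\mathscr I=E[f\,\xi\cdot\nabla u]$. Since $\xi\cdot\nabla u\ge u\ge f(0)-f\ge0$,
$$\mathscr I\ge(p/4)\,E[f(0)-f;\ f\ge p/4].$$
The symmetric convex set $\{f\ge p/2\}$ has measure at least $p/2$. It therefore lies in no slab of half-width $p/2$, and so contains the ball of radius $p/2$. Outside this set, convexity gives $\xi\cdot\nabla u\ge(p/2)|\nabla u|$. With $g=(p/2-f)_+$, (ii) yields
$$\mathscr I\ge\frac p2E|\nabla g|\ge\frac p4E|g-Eg|\ge\frac{p^2}8Eg\ge\frac{p^3}{32}P[f<p/4].$$
The two estimates give the result.

The second lemma replaces Anderson's theorem for sets without symmetry. Applying Jensen's inequality at a barycenter is a familiar device in convex geometry; see [11].

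LEMMA 1.2. *Let $U,V$ be independent centered Gaussian elements and $A$ a closed convex set with $P[U+V\in A]>0$. Write $E_A$ for expectation given $U+V\in A$. Let $\lambda$ be a real variable such that $(U,\lambda)$ is centered Gaussian, independent of $V$, and $E\lambda U=E_AV$. Then*
$$P[U\in A]\ge P[U+V\in A]\exp(-E_A\lambda-\tfrac12E\lambda^2).$$

PROOF. The function $f(y)=P[U+y\in A]$ is log-concave and upper semicontinuous. Put $v=E_AV$. The Cameron–Martin formula and Jensen's inequality give
$$f(y-v)\ge f(y)\exp(-E[\lambda\mid U+y\in A]-\tfrac12E\lambda^2).$$
Hence
$$\log f(0)\ge E_A\log f(V-v)\ge E_A\log f(V)-E_A\lambda-\tfrac12E\lambda^2 .$$
Finally, $E_A\log f(V)=E[f(V)\log f(V)]/Ef(V)\ge\log Ef(V)$.

**2. Notation.** Fix $\alpha>0$. The letters $c,C$ denote positive constants depending only on $\alpha$, and $\|\cdot\|$ is the supremum norm on $[0,1]$.

ASSUMPTION M. The functions $b_{n,i}:[0,1]\to[0,1]$ are nondecreasing, $n^{-1}\sum_{i\le n}b_{n,i}(t)\to t$ for every $t$, and $Z$ is a continuous centered Gaussian process with covariance

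(N1) $$h(s,t)=\lim_n\frac1n\sum_{i=1}^nb_{n,i}(s)(1-b_{n,i}(t)),\qquad s\le t.$$

The limits in Theorems 1.2–1.4 of [13] satisfy this assumption with $b_{n,i}(t)=P[\bar F_n(X_i)\le t]$, where $\bar F_n$ is the average distribution function of $X_1,\dots,X_n$. The assumption is preserved by time reversal, and is in force from now on.

Let $Y$ be a continuous centered Gaussian process, independent of $Z$, with covariance

(N2) $$r(s,t)=s(1-t)-h(s,t)=\lim_n\frac1n\sum_{i=1}^n(b_{n,i}(s)-s)(b_{n,i}(t)-t),\qquad s\le t.$$

Then $Z+Y$ is a Brownian Bridge. Let

(N3) $$\sigma(t)^2=r(t,t)=\delta(t),\qquad\sigma_*=\|\sigma\|,\qquad d(s,t)^2=E(Y(t)-Y(s))^2 .$$

Thus $d$ is a pseudometric, $\sigma_*\le\frac12$, and
$$|\sigma(t)-\sigma(s)|\le d(s,t)\le\min(|t-s|^{1/2},2\sigma_*).\tag1$$
Put $\bar s=\min(s,1-s)$ and

(N4) $$\varphi_x(u)=x(2\pi u^3)^{-1/2}e^{-x^2/2u},\qquad\varphi=\varphi_\alpha,$$

(N5) $$w(s)=\varphi(s)\varphi(1-s),\qquad k(s,t)=\varphi(s)(t-s)^{-3/2}\varphi(1-t).$$

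Note that $\varphi(u)\le C\varphi(u')$ for $0<u\le u'\le1$. The integral which governs $G$ is

(N6) $$\mathscr E=\iint_{0<s<t<1}d(s,t)^2k(s,t)\,ds\,dt+\int_0^1\sigma(s)^2\,\frac{w(s)}{\bar s}\,ds .$$

It is finite by (1).

Let $H$ be the Hilbert space of absolutely continuous $v$ with $v(0)=v(1)=0$ and $|v|^2=\int v'^2<\infty$, and write $\langle v,W\rangle=\int v'\,dW$. Since $Y$ is dominated by the Bridge, it has a uniformly convergent expansion in independent standard normal variables,

(N7) $$Y=\sum_j\xi_jy_j,\qquad y_j\in H,\qquad [v]^2:=\sum_j\langle v,y_j\rangle^2\le|v|^2 .$$

The operator $Sv=\sum\langle v,y_j\rangle y_j$ satisfies $|Sv|\le[v]$. The curve $y(t)=(y_j(t))_j$ in $\ell^2$ has $|y(t)-y(s)|=d(s,t)$.

**3. Main theorems.** The upper bound comes from the second variation of the probability of the band.

LEMMA 1.3. *For $v\in H$ let $Q(v)=E[|v|^2-\langle v,W\rangle^2;\ \|W\|\le\alpha]$. Then*
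$$Q(v)\le C\iint_{s<t}(v(t)-v(s))^2k(s,t)\,ds\,dt+C\int_0^1v(s)^2\frac{w(s)}{\bar s}\,ds .$$

PROOF. Both sides are continuous on $H$, so let $v$ be smooth. By the Cameron–Martin formula, $-Q(v)$ is the second derivative of $P[\|W+\epsilon v\|\le\alpha]$ at $\epsilon=0$. This probability is $(2\pi)^{1/2}$ times the transition density from $0$ to $0$, in unit time, of Brownian motion with drift $\epsilon v'$ killed at $\pm\alpha$.

Let $T_u$ be the killed semigroup without drift, and $p_u(x)=T_u(0,x)$. Duhamel's expansion and an integration by parts in $x$ give
$$Q(v)=2(2\pi)^{1/2}\iint_{s<t}v'(s)v'(t)\,(p_s',T_{t-s}p_{1-t}')_{L^2(-\alpha,\alpha)}\,ds\,dt .$$
Expand the odd function $p_u'$ in the eigenfunctions $e_j=\alpha^{-1/2}\sin(j\pi x/\alpha)$, whose eigenvalues are $\lambda_j=j^2\pi^2/2\alpha^2$. Let $\psi$ be the density of the exit time from $(-\alpha,\alpha)$. Optional stopping applied to $e^{\lambda_ju}\cos(j\pi x/\alpha)$ gives
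$$(p_u',e_j)=-(2\lambda_j/\alpha)^{1/2}e^{-\lambda_ju}\Big(1-(-1)^j\int_0^u\psi(a)e^{\lambda_ja}da\Big).$$
Put
$$\nu(u)=\sum_{j\ge1}\frac{2\lambda_j}{\alpha}e^{-\lambda_ju},\qquad\chi(u)=\sum_{j\ge1}(-1)^{j+1}\frac{2\lambda_j}{\alpha}e^{-\lambda_ju}.$$
The inner product in the formula for $Q$ is then
$$\nu(1)+\int_0^s\psi(a)\chi(1-a)\,da+\int_t^1\chi(b)\psi(1-b)\,db+\int_0^s\!\!\int_t^1\psi(a)\nu(b-a)\psi(1-b)\,db\,da .$$
On $(0,1]$ we have $\psi\le2\varphi$ and $\nu(u)\le Cu^{-3/2}$. Poisson summation gives
$$\chi(u)=\frac d{du}\Big\{\Big(\frac2{\pi u}\Big)^{1/2}\sum_{j=-\infty}^{\infty}e^{-(2j+1)^2\alpha^2/2u}\Big\},$$
so that $|\chi(u)|\le C\varphi(u)/u$. We may therefore integrate first in $s,t$, using $2\iint_{a<s<t<b}v'(s)v'(t)=(v(b)-v(a))^2$:
$$\begin{aligned}(2\pi)^{-1/2}Q(v)={}&\iint_{a<b}(v(b)-v(a))^2\psi(a)\nu(b-a)\psi(1-b)\,da\,db\\&+\int_0^1v(a)^2\{\psi(a)\chi(1-a)+\chi(a)\psi(1-a)\}\,da .\end{aligned}$$
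The same three bounds finish the proof.

THEOREM 1.1. *Under Assumption M, $G\le C\mathscr E$.*

PROOF. Take $W=Z+Y$ and $Z_l=Z+\sum_{j>l}\xi_jy_j$. Apply Lemma 1.1 to
$$f(x)=P\Big[\Big\|Z_l+\sum_{j\le l}x_jy_j\Big\|\le\alpha\Big],$$
for which $p=P[\|W\|\le\alpha]$. Since $E[1-\xi_j^2\mid W]=|y_j|^2-\langle y_j,W\rangle^2$, we have $\mathscr I=\sum_{j\le l}Q(y_j)\le C\mathscr E$. Hence $P[\|Z_l\|\le\alpha]-p\le C\mathscr E$.

The distribution function of $\|Z\|$ is positive on $(0,\infty)$ by [1] and log-concave by (i). It is thus continuous at $\alpha$, and we let $l\to\infty$.

The lower bound needs four more lemmas. The first is the only one which uses the monotonicity of the $b_{n,i}$.

LEMMA 1.4. *For $0<\eta<1$ and $\sigma_*>0$,*
$$\mathscr E\ge c\,\eta^4\sigma_*^4\exp\Big(-\frac{\alpha^2}{4(1-\eta)\sigma_*}\Big).$$

PROOF. Let $a=\min(2(1-\eta)\sigma_*,\frac12)$, and let $b=b_{n,i}$ with $i$ chosen uniformly. For $u\le a$, the variable $\min(b(u),a)$ has standard deviation at most $a/2$ and differs from $b(u)$ by at most $|b(a)-a|$. In the limit, $\sigma(u)\le a/2+\sigma(a)$. The same argument applies at the other end.

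Hence $\sigma\ge\eta\sigma_*$ at some point of $[a,1-a]$. By (1), $\sigma\ge\eta\sigma_*/2$ on an interval of length $\eta^2\sigma_*^2/4$ running from this point in the direction of $\frac12$. On that interval $w(s)/\bar s\ge ce^{-\alpha^2/2a}$, which gives the result.

Define
$$e(s)=\int_{|u-s|\le\bar s^2}d(s,u)^2|u-s|^{-3/2}du .$$
Put $\ell(s,t)=d(s,t)$ for $s<t$, and $\ell(s,s)=\sigma(s)$. Given $L\ge1$, call a pair $s\le t$ *good* if
$$\ell(s,t)>0,\qquad\min(s,1-t)\ge\sigma_*/L,\qquad\max(e(s),e(t))\le L^2\ell(s,t).\tag2$$
We regard the second integral in (N6) as an integral over the pairs $(s,s)$.

LEMMA 1.5. *For some $L$ depending only on $\alpha$, the good pairs contribute at least $\mathscr E/2$ to* (N6).

PROOF. We may assume $\sigma_*>0$. By (1), the pairs violating the second condition contribute at most
$$C\int_0^{\sigma_*/L}\varphi(s)s^{-1}ds\le C\exp(-\alpha^2L/4\sigma_*).$$
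By Lemma 1.4 with $\eta=\frac12$, this is at most $\mathscr E/4$ for large $L$, uniformly in $\sigma_*\le\frac12$.

For $|u-s|\le\bar s^2$, the ratios $\varphi(u)/\varphi(s)$ and $\varphi(1-u)/\varphi(1-s)$ lie in $[c,C]$. Hence $\int we\le C\mathscr E$. The pairs $s<t$ with $d(s,t)<e(s)/L^2$ contribute at most
$$C\int w(s)\int_0^\infty\min(e(s)^2L^{-4},u)\,u^{-3/2}du\,ds\le CL^{-2}\int we ,$$
and likewise with $e(t)$. The remaining bad pairs $(s,s)$ satisfy $\sigma(s)^2/\bar s\le e(s)/L$. These contributions total at most $C\mathscr E/L$.

Fix this $L$. Let $0<\theta\le\frac1{16}$ and $\beta=(1-\theta)^{1/2}$. Let $W_1,W_2$ be Bridges independent of each other and of $(Z,Y)$, and put
$$U_1=\beta W_1+\theta^{1/2}Z,\quad U_2=\beta W_2+\theta^{1/2}Z,\quad N=\tfrac12(U_1+U_2),\quad D=U_1-U_2 .$$
The processes $N$ and $D$ are independent.

Take a grid $\{i/m\}$, with $m$ a power of 2, and write $D_i=D(i/m)$. For $0<i<j<m$, weight the underlying probability measure by
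$$\prod_{l=i+1}^j\big(1-\exp(-mD_{l-1}D_l/\beta^2)\big).\tag3$$
Restrict it to the event that $D_i,\dots,D_j>0$ and that all grid values of $U_1,U_2$ other than $U_1(i/m),U_1(j/m)$ lie in $[-\alpha,\alpha]$. Let $\Gamma_{ij}$ be the resulting density of $(U_1(i/m),U_1(j/m))$ at $(\alpha,\alpha)$.

Define $\Gamma_{0j}$ in the same way, as the density of $U_1(j/m)$ alone at $\alpha$. In this case we require $D_1,\dots,D_j>0$ and replace the first factor of (3) by $mD_1/\beta^2$.

The next lemma bounds $G$ below by a sum of nonnegative terms, so that the bad pairs can be discarded.

LEMMA 1.6.
$$G\ge\frac14\limsup_m\int_0^{1/16}\sum_{0\le i<j<m}\Gamma_{ij}\,d(i/m,j/m)^2\,d\theta .$$

PROOF. Let $g$ be the centered normal density with variance $\beta^2/m$, and
$$\Lambda(x_0,x_m;a,b)=(2\pi\beta^2)^{1/2}\int_{b_i\le x_i\le a_i}\prod_{i=1}^mg(x_i-x_{i-1})\,dx_1\cdots dx_{m-1}.$$
By (iii), all mixed second derivatives of $\log\Lambda$ are nonnegative. Put $p(z)=\Lambda(-z_0,-z_m;\alpha-z,-\alpha-z)$. When $z_0=z_m=0$, this is the probability that $|\beta W(i/m)+z_i|\le\alpha$ for all $i$.

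The numbers $\gamma_{ij}=\partial_i\partial_j\log p$, $i\ne j$, are nonnegative, and $p$ is unchanged when one constant is added to all of $z_0,\dots,z_m$. Hence
$$-\partial_v^2\log p=\sum_{0\le i<j\le m}\gamma_{ij}(v_i-v_j)^2 .\tag4$$

From here on, vectors have zero end coordinates. Let $\Sigma^0$ be the covariance matrix of $W$ on the interior grid, and $K=-\nabla^2\log p$. Then $0\le K\le(\beta^2\Sigma^0)^{-1}$. The first inequality follows from (i), and the second holds because $p$ is a Gaussian density times a Laplace transform.

Let $R$ be the vector of grid values of $\theta^{1/2}Z$, and $f(z)=Ep(R+z)$. Let $\tilde E$ denote expectation weighted by $p(R)/f(0)$. Since $\partial_v\log p$ is odd,
$$-\partial_v^2f(0)=f(0)\{\tilde E\,v^TKv-\widetilde{\operatorname{Var}}(\partial_v\log p(R))\}.$$
Write $R$ as a linear image of a standard Gaussian vector. As $\operatorname{Cov}R\le\theta\Sigma^0$, (ii) bounds the variance by
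$$\theta\,\tilde E\,v^TK\Sigma^0Kv\le\theta\beta^{-2}\tilde E\,v^TKv\le\tfrac12\tilde E\,v^TKv .$$
Now $f(0)=P[\max_i|U_1(i/m)|\le\alpha]$, and the covariance of $U_1$ has derivative $-r$ in $\theta$. The heat equation and (4), with $v$ running over the grid values of the $y_j$, give
$$\frac{d}{d\theta}f(0)\ge\frac14\sum_{i<j}E[p(R)\gamma_{ij}(R)]\,d(i/m,j/m)^2 .\tag5$$

For $0<i<j<m$, since $p\le1$,
$$p\gamma_{ij}\ge p^2\gamma_{ij}\ge\Lambda\,\partial_{a_i}\partial_{a_j}\Lambda-\partial_{a_i}\Lambda\,\partial_{a_j}\Lambda .$$
Write $\Lambda=\iint F(x)T(x,x')F^*(x')\,dx\,dx'$, where $T$ is the killed kernel from step $i$ to step $j$. The right side above equals
$$F(a_i)F^*(a_j)\iint F(x)F^*(x')\{T(a_i,a_j)T(x,x')-T(a_i,x')T(x,a_j)\}\,dx\,dx' .$$
Expand the determinant by (iv). Each one-step determinant is the product of the two transition densities and the corresponding factor of (3). Averaging over $R$ gives $E[p\gamma_{ij}]\ge\Gamma_{ij}$.

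For $i=0$, use $\partial_{x_0}$ in place of $\partial_{a_i}$. The first factor becomes the derivative of $1-\exp(-mx_0D_1/\beta^2)$ at $x_0=0$, as required.

Integrate (5) over $\theta$. At $\theta=0$ the process $U_1$ is a Bridge. For every $\theta$ it has the law of $Z+\beta Y$, so $f(0)\le P[\max_i|Z(i/m)|\le\alpha]$ by [1]. Let $m\to\infty$.

We now estimate the $\Gamma_{ij}$ after summing over intervals on which $d$ is nearly constant.

LEMMA 1.7. *There is a $\kappa\in(0,\frac18]$, depending only on $\alpha$, with the following property. Let $(s,t)$ be good, $\varepsilon=\kappa\ell(s,t)$, $I=[s,s+\varepsilon^2]$ and $J=[t-\varepsilon^2,t]$. Then for all large $m$,*
$$\sum_{i/m\in I,\ j/m\in J}\Gamma_{ij}\ge c\,\varepsilon^4k(s,t)\quad\text{if }s<t,\qquad\sum_{j/m\in I}\Gamma_{0j}\ge c\,\varepsilon^2\frac{w(s)}s\quad\text{if }s=t\le\tfrac12 .$$

PROOF. When $s=t$, ignore all references to $J$ and to the middle interval $[s,t]$. A constant $M\ge1$ depending only on $\alpha$ is chosen in Step 1. Take $\kappa=\min(1/(8L),\alpha/(100M))$. By (1) and (2),
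$$M\varepsilon\le\alpha/100,\qquad\varepsilon\le\tfrac14\min(s,1-t),\qquad\varepsilon^2\le(t-s)/64\ \text{ if }s<t .$$

Let $\Pi$ be the polygon through $(0,0),(s,\alpha),(t,\alpha),(1,0)$. The *second difference* of a function over an interval will mean its midpoint value minus the mean of its end values. Let $A_0$ be the set of pairs of paths $(u_1,u_2)$ such that
$$u_1\le\alpha\text{ on }[0,1],\qquad u_1(s),u_1(t)\in[\alpha-2\varepsilon,\alpha-\varepsilon].$$
Let $A\subset A_0$ be defined by the further conditions

(a) $\|u_1-\Pi\|\le\alpha/8$ and $\|u_2\|\le\alpha/8$;

(b) $u_1\ge\alpha-M\varepsilon$ on $I\cup J$, and the second differences of $u_1-u_2$ over $I$ and $J$ have modulus at most $2M\varepsilon$.

Both sets are closed and convex.

*Step 1. The probability of $A$ for Brownian Bridges.* Put $B_i=U_i+\theta^{1/2}Y$ and $B=(B_1,B_2)$. Then $B_1$ is a Bridge, and $B_2=\theta B_1+(1-\theta^2)^{1/2}B'$ for an independent Bridge $B'$. The transition density of Brownian motion killed at zero satisfies
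$$q_T(x,x')=\Big(\frac2{\pi T}\Big)^{1/2}e^{-(x^2+x'^2)/2T}\sinh\frac{xx'}T\ge x\,\varphi_{x'}(T)\qquad(x^2\le T).\tag6$$
Apply this to $\alpha-B_1$ on $[0,s]$, $[s,t]$ and $[t,1]$, and integrate over the values at $s,t$. We obtain
$$P[B\in A_0]\ge c\,\varepsilon^6k(s,t)\quad(s<t),\qquad P[B\in A_0]\ge c\,\varepsilon^3w(s)\quad(s=t).\tag7$$

Given $B\in A_0$ and the values $B_1(s),B_1(t)$, the pieces of $\alpha-B_1$ are independent Bessel bridges. By (v), on each piece $|B_1-\Pi|$ is at most $2\varepsilon$ plus the modulus of a three-dimensional bridge from $0$ to $0$. With probability at least $c_1(\alpha)>0$, these bridges and $B'$ are all bounded by $\alpha/16$, and then (a) holds.

The same representation shows that $\sup_{I\cup J}(\alpha-B_1)$ has conditional mean at most $C\varepsilon$. So do the moduli of the second differences of $B'$. Thus (b) fails with conditional probability at most $C/M$, where $C$ does not depend on $M$. Choose $M$ to make this at most $c_1/2$. Then
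$$P[B\in A\mid B\in A_0]\ge c .\tag8$$

*Step 2. The barycenter.* Let $\mu$ be the mean path of $B_1$ given $B\in A_0$ and $B_1(s),B_1(t)$. We claim that
$$[\mu]\le C.\tag9$$
Consider a piece of length $T$. Measure time $u$ from an end $t_0\in\{s,t\}$, at which $\alpha-B_1$ has a value $x\in[\varepsilon,2\varepsilon]$. Let $x'$ be its value at the other end. Then
$$\alpha-\mu(u)=\int_0^\infty z\,q_u(x,z)q_{T-u}(z,x')\,dz\Big/q_T(x,x').$$
By the heat equation and integration by parts, the numerator has first derivative $\int q_u\,\partial_zq_{T-u}\,dz$ and second derivative $-\frac12\partial_zq_u\,\partial_zq_{T-u}|_{z=0}$. With (6), this gives
$$0\le\mu''(u)=\frac{2\varphi_x(u)\varphi_{x'}(T-u)}{q_T(x,x')}\le Cu^{-3/2}e^{-\varepsilon^2/2u}.\tag{10}$$
The last bound holds throughout an outer piece, where $x'=\alpha$. On the middle piece it holds for $u\le T/2$, so we treat each half from its own end.

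By (N7), $[\mu]$ is the $\ell^2$ norm of $(\langle\mu,y_j\rangle)_j$. Each piece contributes to this vector
$$\frac{\Delta\mu\,\Delta y}T-\int\mu''\,(y-\tilde y),$$
where $\Delta$ denotes the increment over the piece and $\tilde y$ is the linear interpolant of $y$. The first term has norm at most $\alpha L$ on an outer piece, by (2), and at most $\varepsilon T^{-1/2}\le1$ on the middle piece.

In the second term, $|y-\tilde y|\le d(t_0,t_0\pm u)+uT^{-1/2}$. By (10), the summand $uT^{-1/2}$ contributes at most $C$. For the other summand, split the integral at $\varepsilon^2$ and $\bar t_0^{\,2}$. Use (1) on the first and last ranges and the Cauchy–Schwarz inequality on the middle range. The result is at most a constant times
$$\int_0^{\varepsilon^2}u^{-1}e^{-\varepsilon^2/2u}du+\Big(\frac{2e(t_0)}\varepsilon\Big)^{1/2}+\frac{4\sigma_*}{\bar t_0},$$
which is bounded by (2). This proves (9).

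Let $N^0=(B_1+B_2)/2$ and $\rho=(1+\theta)/2$. Then $\rho^{-1/2}N^0$ is a Bridge independent of $D$. The mean $\mu_0=E[N^0\mid B\in A_0]$ is $\rho$ times an average of paths $\mu$, so $[\mu_0]\le C$.

Put $\mu_A=E[N^0\mid B\in A]$. By (i), the variance of $\langle v,N^0\rangle$ given $B\in A_0$ is at most $|v|^2$. The Cauchy–Schwarz inequality and (8) give $|\langle v,\mu_A-\mu_0\rangle|\le C|v|$. Hence $[\mu_A]\le C$.

*Step 3. Removal of $Y$.* Apply Lemma 1.2 with $U=(U_1,U_2)$ and $V=\theta^{1/2}(Y,Y)$. Gaussian regression on $(N^0,D)$ gives $E_AV=(v,v)$, where $v=(\theta/\rho)S\mu_A$. Take $\lambda=\beta^{-1}\langle v,W_1+W_2\rangle$. Then $E\lambda U=(v,v)$, and
$$E\lambda^2=2\beta^{-2}|v|^2\le C,\qquad E_A\lambda=\rho^{-1}\langle v,\mu_A\rangle=\theta\rho^{-2}[\mu_A]^2\le C .$$
Therefore
$$P[U\in A]\ge c\,P[B\in A]\ge c\,P[B\in A_0].\tag{11}$$

*Step 4. Contact with the boundary.* Let $s<t$. Write $D=\tilde D+\zeta_IT_I+\zeta_JT_J$, where $T_I,T_J$ are the symmetric tents of height one on $I,J$, and $\zeta_I,\zeta_J$ are the second differences of $D$. These two variables are centered normal with variance $\beta^2\varepsilon^2/2$. They are independent of each other and of $(N,\tilde D)$.

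Fix $(N,\tilde D)$ such that $U\in A$ for some value of $(\zeta_I,\zeta_J)$. The set of such $(N,\tilde D)$ has probability at least $P[U\in A]$. Starting from that value, increase $\zeta_I$ until an interior grid value of $U_1$ in $I$ first equals $\alpha$, and do the same in $J$. For large $m$, (b) shows that each increase is at most $4M\varepsilon$.

At the values reached, all grid values of $U_1,U_2$ lie in $[-\alpha,\alpha]$, and $D\ge\alpha/4$ on $[s,t]$. The weight (3) is therefore at least $1-me^{-m\alpha^2/16}\ge\frac12$. The joint density of $(\zeta_I,\zeta_J)$ there is at least $c\varepsilon^{-2}$. Changing variables to the two grid values which equal $\alpha$ only increases this density, since the slopes are at most $\frac12$. Thus
$$\sum_{i/m\in I,\ j/m\in J}\Gamma_{ij}\ge c\,\varepsilon^{-2}P[U\in A].$$

Now let $s=t\le\frac12$. Let $\tau$ be the first grid point with $\tau\ge s/2$, so that $\tau\le0.6s$ for large $m$. Proceed as before with $\zeta_I$, but leave free also the independent bridge $D(u)-(u/\tau)D(\tau)$, $u\le\tau$. By (a) and (b),
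$$D\ge\alpha/4\text{ on }[\tau,s+\varepsilon^2],\qquad D(\tau)\le0.85\alpha,\qquad|N|\le\alpha/2\text{ on }[0,\tau].$$
The factors of (3) after $\tau$ again have product at least $\frac12$. The constraints before $\tau$ hold whenever $0<D\le\alpha$ there.

Each factor of (3) is the conditional probability that $D$ has no zero between two grid points. If $D$ started from $x_0>0$, the product of the factors up to $\tau$, restricted to positive grid values, would have conditional mean $1-\exp(-x_0D(\tau)/(\beta^2\tau))$. Divide by $x_0$ and let $x_0\to0$. It follows that the initial weight in $\Gamma_{0j}$ has conditional mean $D(\tau)/(\beta^2\tau)\ge c/s$. After normalization, this weight gives $D$ on the grid the law of a Bessel bridge from $0$ to $D(\tau)$, with variance parameter $2\beta^2$. By (v), that bridge stays below $\alpha$ with probability at least $c$. Thus
$$\sum_{j/m\in I}\Gamma_{0j}\ge c\,(\varepsilon s)^{-1}P[U\in A].$$
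In both cases, (7) and (11) complete the proof.

THEOREM 1.2. *Under Assumption M, for every $\alpha>0$ there are constants $c,C>0$, depending only on $\alpha$, such that*
$$c\,\mathscr E\le P[\|Z\|\le\alpha]-P[\|W\|\le\alpha]\le C\,\mathscr E .$$

PROOF. Only the lower bound remains. Write $d_{ij}=d(i/m,j/m)$. If $s<t$ is good and $(i/m,j/m)\in I\times J$, then $|d_{ij}-d(s,t)|\le2\varepsilon\le d(s,t)/4$. For fixed $i,j$, all such pairs $(s,t)$ therefore have $\varepsilon$ comparable to $\kappa d_{ij}$, and lie in a square of side $2\kappa^2d_{ij}^2$. The integral of $\varepsilon^{-4}d(s,t)^2$ over them is at most $Cd_{ij}^2$.

Lemma 1.7 and Fatou's lemma now give, for each $\theta$,
$$\iint_{\text{good}}d^2k\le C\liminf_m\sum_{0<i<j<m}\Gamma_{ij}d_{ij}^2 .$$
Since $d_{0j}=\sigma(j/m)$, the same argument in one variable gives
$$\int_{\text{good},\ s\le1/2}\sigma(s)^2\frac{w(s)}s\,ds\le C\liminf_m\sum_{0<j<m}\Gamma_{0j}d_{0j}^2 .$$
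By Lemma 1.6 and Fatou's lemma in $\theta$, both left sides are at most $CG$. Time reversal treats $s\ge\frac12$, and Lemma 1.5 gives $\mathscr E\le CG$.

COROLLARY 1.1. *Under Assumptions* A *and* B *of* [13], *let $L_n$ be the empirical, smoothed empirical or empiric process. Then $\lim P[\|L_n\|\le\alpha]$ exceeds Kolmogorov's value by an amount between $c\mathscr E$ and $C\mathscr E$. The excess vanishes at one $\alpha>0$ if and only if $Z$ is the Brownian Bridge.*

PROOF. Combine Theorem 1.2 with Theorem 1.4 of [13] and the continuity noted in the proof of Theorem 1.1. By (N6), $\mathscr E=0$ exactly when $r=0$.

We next bound the gap by the loss of variance alone.

THEOREM 1.3. *Under Assumption M:*

(A) $G\le C\big(\int_0^1\delta(t)\,dt\big)^{3/4}\le C\delta^{3/4}$;

(B) $G\ge c_{\alpha,t}\,\delta(t)^{5/4}$ *for* $0<t<1$;

(C) $G\ge c\,\eta^4\delta^2\exp\{-\alpha^2/(4(1-\eta)\delta^{1/2})\}$ *for* $0<\eta<1$ *and* $\delta>0$.

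PROOF. Part (C) follows from Lemma 1.4 and Theorem 1.2.

For (A), let $b=b_{n,i}$, let $b^{-1}$ be its generalized inverse with values in $[0,1]$, and put $g(x)=b^{-1}(x)-x$. Then $\int|g|=\int|b(t)-t|\,dt$. If $|b^{-1}(x)-b^{-1}(x')|\le u$, then $|x-x'|\le u+2\max(|g(x)|,|g(x')|)$. Hence
$$\int_0^{1-u}(b(s+u)-b(s))^2ds\le u\cdot\operatorname{area}\{(x,x'):|b^{-1}(x)-b^{-1}(x')|\le u\}\le4u^2+8u\int|g| .$$
Average over $i$ and let $n\to\infty$. With $\omega=\int\delta(t)\,dt$, and using also $d(s,t)\le\sigma(s)+\sigma(t)$, we obtain
$$\int_0^{1-u}d(s,s+u)^2ds\le\min(4\omega,\ 5u^2+8u\,\omega^{1/2}).$$
Now $k(s,t)\le C(t-s)^{-3/2}$ and $w(s)/\bar s\le C$. Splitting the integral in $u$ at $\omega^{1/2}$ gives $\mathscr E\le C\omega^{3/4}$.

For (B), monotonicity of $b$ gives
$$|b(t)-t|\le u+|b(t+u)-(t+u)|+|b(t-u)-(t-u)| .$$
Therefore $\sigma(t+u)+\sigma(t-u)\ge\sigma(t)/2$ for $0\le u\le\bar t\sigma(t)$. On $K=[t-\bar t/2,t+\bar t/2]$ it follows that $\int_K\sigma^4\ge c_t\,\sigma(t)^5$. The Sobolev embedding $H^{1/4}(K)\subset L^4(K)$ ([7], Theorem 6.7) states that
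$$\Big(\int_K\sigma^4\Big)^{1/2}\le C_t\Big(\int_K\sigma^2+\iint_{K^2}\frac{(\sigma(u)-\sigma(u'))^2}{|u-u'|^{3/2}}\,du\,du'\Big).$$
By (1), the right side is at most $C_{\alpha,t}\,\mathscr E$. Apply Theorem 1.2.

THEOREM 1.4. *Fix $\alpha>0$ and $0<t<1$. Each of the following holds along a family of examples with $0<\delta\to0$:*

(A) $G\ge c\,\delta^{3/4}$;

(B) $\delta(t)=\delta$ *and* $G\le C\delta^{5/4}$;

(C) $\log G\sim-\frac14\alpha^2\delta^{-1/2}$.

*Every example is a sequence of independent random variables which alternates between two continuous distributions and satisfies Assumptions* A *and* B *of* [13].

PROOF. Let $v\in H$ with $|v'|\le1$, and give $X_i$ the distribution function $F_i(u)=u+(-1)^iv(u)$ on $[0,1]$. Then $|\bar F_n(u)-u|\le1/n$. The assumptions of [13] hold with $F(u)=u$, and $r(s,u)=v(s)v(u)$.

For (A), take $v(u)=(2\pi l)^{-1}\sin2\pi lu$ with $l$ a multiple of 4, so that $\delta=(2\pi l)^{-2}$. The pairs $(s,s+u)$ with $\frac14\le s\le\frac12$ and $\frac1{4l}\le u\le\frac1{2l}$ contribute at least $cl^{-3/2}$ to $\mathscr E$.

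For (B), take $v(u)=(a-|u-t|)_+$ with $a$ small, so that $\delta(t)=\delta=a^2$. Then $\int v^2\le a^3$ and $\int(v(s+u)-v(s))^2ds\le Ca\min(u,a)^2$. Hence $\mathscr E\le Ca^{5/2}$.

For (C), take $v(u)=(a-|u-a|)_+$, so that $\delta=a^2$. Since $v$ vanishes beyond $2a$,
$$\mathscr E\le C\int_0^{2a}\varphi(s)s^{-1}ds\le Ca^{-1/2}e^{-\alpha^2/4a}.$$
Theorem 1.2 converts these three estimates into estimates of $G$, and Theorem 1.3(C) supplies the matching lower bound in the last case.

The exponent $\frac34$ does not follow from domination by the Bridge alone. Let $Z$ be the polygonal interpolation of $W$ at the points $j/l$. Then $\delta=1/(4l)$ and $\mathscr E$ has order $l^{-1/2}$. The conclusion of Lemma 1.4 holds, so the proof of Theorem 1.2 applies and $G$ has order $\delta^{1/2}$. By Theorem 1.3(A), limits satisfying Assumption M cannot have so large a gap as $\delta\to0$.
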